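# Transfer in Neural Contextual Bandits at the Price of a $K$-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a contextual bandit with $K$ candidates per round, a reward in the RKHS of the ReLU neural tangent kernel, and a network trained beforehand on a source task. The regret bound of Transfer-NeuralUCB is the smaller of a certified source width and an online width. We replace the source width by the regret that the source policy actually incurs, with leading constant one, and the online width by the minimax rate. For any allowance $P$, our algorithm never trails the source policy by more than $\widetilde O(P)$, and its regret is $\widetilde O(\sqrt{DT}+KT/P)$, where $D$ is an effective dimension. The term $KT/P$ does not involve $D$. On an RKHS ball, the minimax rate is therefore compatible with an allowance polynomially smaller than $\sqrt T$. No mismatch certificate, width condition, or eigenvalue floor is required. Lower bounds show that the trade-off is optimal up to logarithms in fixed input dimension, and that its constants must depend on that dimension.

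## 1 Introduction

A network trained on a related task comes with a ready-made policy: choose the candidate it scores highest. This policy can be excellent even when the predicted rewards are far off, because decisions depend only on how candidates are ranked. It can also be poor, and the learner must pay for exploration to find out.

Anonymous (2026), cited below as TNU, studies this problem for wide ReLU networks. Its Theorem 4.5 bounds regret by the smaller of two sums of confidence widths. The online sum is $\widetilde O(\widetilde d\sqrt T)$ for an effective dimension $\widetilde d$, when the residual norm is moderate. The source sum relies on a supplied bound on the reward mismatch, and it is linear in $T$ when the predictions are off by a constant. This suggests a sharper question: *can a learner match the actual performance of the source policy and still keep the optimal worst-case regret?* For general policy classes it cannot. The product of the two regrets must be of order $T$ times the complexity of the class (Marinov & Zimmert, 2021), so an optimal worst case leaves no benefit from transfer.

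We show that the answer is positive for the neural tangent kernel (NTK). Our algorithm, **Transfer-Rollout**, divides the candidates into blocks on which the reward has a model of constant dimension. It departs from the source policy only on a random fraction of the blocks. If the source is poor, those blocks earn enough to pay for doubling the fraction. If it is good, little has been spent. For fixed $K$, fixed input dimension and bounded rewards, in the regime where TNU obtains $\widetilde O(\widetilde d\sqrt T)$, we obtain

$$R_T\le\min\Big\{R_T^{\rm src}+\widetilde O\big(\sqrt{T/\widetilde d}\,\big),\ \ \widetilde O\big(\sqrt{\widetilde d\,T}\,\big)\Big\},$$

where $R_T^{\rm src}$ is the realized regret of the source policy.

Appendix A discusses earlier work and the ideas we borrow.

## 2 Problem Setting

### 2.1 Notation and learning phases

**Notation.** Let $K,T\ge2$, $\delta\in(0,1)$ and $\ell=\log(eKT/\delta)$. Constants $C,c>0$ depend only on the input dimension and the network depth $L$, and may change between lines. The notation $\widetilde O$ hides such constants and powers of $\ell$.

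**Source phase.** A network $f_b$ is fitted to noisy values of a source reward $r_{\rm src}$. Its width and training procedure are arbitrary.

**Online phase.** In round $t$ the learner sees a set $\mathcal A_t$ of at most $K$ candidates, plays $z_t\in\mathcal A_t$, and receives $Y_t=r(z_t)+\eta_t$, where $r$ is the target reward. Let $z_t^*$ maximize $r$ on $\mathcal A_t$. An *occurrence* is a pair $o=(t,z)$ with $z\in\mathcal A_t$. Occurrences are listed by time, in a fixed order within each round.

### 2.2 Network and source policy

A *source policy* is a sequence $\pi_t\in\mathcal A_t$ computed from the source phase and the candidate sets seen so far. Define

$$R_t=\sum_{s\le t}[r(z_s^*)-r(z_s)],\qquad R_t^{\rm src}=\sum_{s\le t}[r(z_s^*)-r(\pi_s)].\tag{1}$$

One choice of $\pi_t$ maximizes $f_b$. Another maximizes TNU's source score $f_b+w_{\rm src}$, where $w_{\rm src}=\rho_{\rm src}s_{\rm src}+\Delta_{\rm src}$ is its certified width. If $|r-f_b|\le w_{\rm src}$, optimism shows that the second choice satisfies

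$$R_T^{\rm src}\le2\sum_{t\le T}w_{\rm src}(\pi_t).\tag{2}$$

The right side is the source branch of TNU's bound (14), evaluated along $\pi$.

## 3 Transfer-Rollout

The inputs are an allowance $P>0$, a ridge $\lambda\ge1/(KT)$, an offset function $f$, and a bound $S$ on the RKHS norm of $r-f$. In this section rewards are scaled so that $|r|\le1$ and the noise is $1$-sub-Gaussian. The constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order.

### 3.1 Cells and local learners

**Cells.** As in TNU, a candidate has the form $z=(v,v)/\sqrt2$. We identify it with $v\in\mathbb S^{n-1}$. Let $j$ be the first index maximizing $|v_j|$. The *face* of $v$ is $(j,\operatorname{sign}v_j)$, and its coordinates are $x(v)=(v_l/v_j)_{l\ne j}\in[-1,1]^{n-1}$. At depth $i\ge0$, each face is partitioned into dyadic cubes of side $2^{1-i}$.

Give the occurrence $o=(t,z)$ weight $a_o=1$ if $z=\pi_t$, and $a_o=1/K$ otherwise. A cube of depth $i$ has *capacity* $\lambda2^i$. The *cell* of $o$ is the shallowest cube containing $z$ whose capacity is at least the total weight of all occurrences lying in that cube, up to and including $o$. Cells are computed online and do not depend on rewards.

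**Local learners.** A local learner works in one cell. Its feature vector $\varphi(z)$ lists the monomials of degree less than $n/2$ in the coordinates of the cell, rescaled to $[-1,1]^{n-1}$. It stores samples in layers $i=1,2,\dots$, with

$$V_i=T^{-2}I+\sum_{\text{layer }i}\varphi\varphi^\top,\qquad \widehat\vartheta_i=V_i^{-1}\sum_{\text{layer }i}\varphi\,(Y-f).$$

Put $\beta=C_0\sqrt\ell$. At a query $z$, let $i$ be the first layer with $\beta\|\varphi(z)\|_{V_i^{-1}}>2^{-i}$. The learner reports the width $w(z)=2^{1-i}$ and the estimate $\widehat r(z)=f(z)+\varphi(z)^\top\widehat\vartheta_{i-1}$, with $\widehat r(z)=0$ if $i=1$. *Feeding* it a reward at $z$ adds the sample to layer $i$. Widths depend only on the points fed, not on their rewards.

### 3.2 Adapting to the target task in stages

**Epochs.** Let $\bar N$ be the number of cells used through the current round, rounded up to a power of two. An *epoch* is a maximal interval on which $\bar N$ is constant. There are $O(\ell)$ epochs. Everything except the cells is reset when an epoch begins. Within an epoch, set

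$$D=\bar N+K\lambda S^2,\qquad \bar R=\max\{\sqrt{DT},\,KT/P\},\qquad \bar P=KT/\bar R\le P.\tag{3}$$

If $\bar R\ge T$, play $\pi_t$ throughout the epoch. Otherwise run Algorithm 1.

**Blocks.** The *scales* are the numbers $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\bar R/T$. For each scale and cell, cut the epoch's occurrences assigned to that cell into consecutive *blocks* of size $\lceil\bar P/\Delta\rceil$. The last block may be shorter. Write $\Delta_B$ for the scale of block $B$.

**Algorithm 1** (one epoch of Transfer-Rollout)

Give each cell a *reference* local learner. Give each block $B$ its own local learner, an independent uniform variable $U_B\in[0,1]$, and a score $X_B=0$. Set the *credit* $W=0$, and let $\Theta=C_1\ell^2\bar P$ and $\Gamma=C_2\ell^4$. In each round $t$:

1. Let $j\ge0$ be the least integer with $W<\Gamma2^j\bar P$, and set $q=2^j\bar P/\bar R$. If $q\ge1$, switch to full deployment for the rest of the epoch.
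2. Obtain the reference estimate and width $(\widehat r^{\,0}_t,w_t^0)$ at $(t,\pi_t)$.
3. Every block with $U_B\le q$ and $X_B\ge-\Theta$ *proposes* each $z$ such that $(t,z)\in B$ and
$$\widehat r_B(z)+w_B(z)\ge\widehat r^{\,0}_t+w_t^0+\Delta_B.\tag{4}$$
If there are proposals, select one, $(B,z)$, of largest scale, and add $\Delta_B$ to $W$.
4. Draw a fair sign $\omega_t$.
   - If $\omega_t=-1$, play $\pi_t$ and feed its reference learner.
   - If $\omega_t=1$ and a proposal was selected, play $z$ and feed the learner of $B$.
   - Otherwise play $\pi_t$ and feed no learner.
5. If a proposal was selected, add $\omega_tY_t$ to $X_B$.

*Full deployment* starts one fresh local learner per cell, plays the candidate maximizing $\widehat r+w$, and feeds the corresponding learner. The rounds before it form the *rollout*.

The credit records the improvement that the blocks claim. The score compares a block with the source policy by a randomized experiment, and stops the block if its model is badly wrong.

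## 4 Regret Analysis

### 4.1 Assumptions and main result

Let $k$ be the depth-$L$ ReLU NTK of Zhou et al. (2020), with $L\ge2$. Let $\mathcal H$ be its RKHS, $\kappa^2=k(z,z)$, and $H_{\rm occ}$ its Gram matrix on all occurrences.

**Assumption 4.1 (Inputs).** Candidates have the form $(v,v)/\sqrt2$ with $v\in\mathbb S^{n-1}$ and $n\ge3$. The candidate sets are exogenous and otherwise arbitrary.

Smaller dimensions can be padded with zeros.

**Assumption 4.2 (Target reward).** The learner knows a function $f$ and numbers $S,F>0$ such that, on the candidates, $|r|\le F$ and $r-f=u$ for some $u\in\mathcal H$ with $\|u\|_{\mathcal H}\le S$.

**Assumption 4.3 (Noise).** Each $\eta_t$ is conditionally $\nu$-sub-Gaussian given the source phase, the candidate sets, the past rewards, and the learner's random draws so far.

TNU's Assumption 4.2 implies ours with

$$f=0,\qquad S=B_{\rm src}+\epsilon/\sqrt{\lambda_{\rm src}}\le S_*,\qquad F=\kappa S,$$

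in that paper's notation, where $S_*$ is its residual complexity. Any norm bound on the target alone also suffices. If a smaller bound on the residual is known, one can take $f=f_b$.

**Definition 4.4 (Complexities).** Put $\sigma=\max\{\nu,F\}$, $I_{\rm occ}(\lambda)=\log\det(I+H_{\rm occ}/\lambda)$, and

$$D_\lambda=1+\min\big\{I_{\rm occ}(\lambda),\,(T/\lambda)^{1-1/n}\big\}+K\lambda S^2/\sigma^2.\tag{5}$$

**Theorem 4.5 (Regret of Transfer-Rollout).** *Let Assumptions 4.1–4.3 hold. Fix any source policy, $P>0$ and $\lambda\ge1/(KT)$. Run Transfer-Rollout with $Y_t,f,S,P$ divided by $\sigma$. With probability at least $1-\delta$, both of the following hold:*

$$R_t\le R_t^{\rm src}+C\ell^5P\qquad\text{for every }t\le T,\tag{6}$$

$$R_T\le C\ell^7\Big(\sigma\sqrt{D_\lambda T}+\frac{\sigma^2KT}{P}\Big).\tag{7}$$

The algorithm does not need to know $I_{\rm occ}$ or $R_T^{\rm src}$.

**Corollary 4.6 (Rates on an RKHS ball).** *Let $\sigma=1$ and $S\le1$, and suppose $D_*:=(KTS^2)^{\frac{n-1}{2n-1}}\ge K$. With $\lambda=D_*/(KS^2)$ and $P=K\sqrt{T/D_*}$, with probability at least $1-\delta$,*

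$$R_T\le\min\Big\{R_T^{\rm src}+\widetilde O\big(K\sqrt{T/D_*}\big),\ \ \widetilde O\big(\sqrt{D_*T}\big)\Big\}.\tag{8}$$

*For fixed $K$ and $S$, the two rates are $T^{\frac{n}{4n-2}}$ and $T^{\frac{3n-2}{4n-2}}$.*

*Proof.* This choice gives $(T/\lambda)^{1-1/n}=K\lambda S^2=D_*$. □

We compare these results with earlier bounds.

- **When does transfer help?** It helps whenever the source makes good decisions. Suppose $f_b$ ranks the candidates correctly but misses their values by a constant. Every valid source width then sums to $\Omega(T)$, while the greedy source policy has $R_T^{\rm src}=0$. For $n=6$, the dimension of TNU's synthetic experiments, (8) gives regret $\widetilde O(T^{3/11})$ in this case and $\widetilde O(T^{8/11})$ in every case. By (2), inequality (6) also recovers the certified source branch along $\pi$, up to the allowance.

- **Comparison with TNU's online branch.** Take $\lambda=\max\{\lambda_{\rm on},1\}$ and $P=\sigma\sqrt{KT}$, where $\lambda_{\rm on}\ge c$ is TNU's ridge. If $K\le1+I_{\rm occ}$, then (7) is
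$$\widetilde O\big((\nu+\sqrt{\lambda_{\rm on}}S_*)\sqrt{T(1+I_{\rm occ})}\big).$$
This removes a factor $\sqrt{I_{\rm occ}}$ from the noise term of TNU's (15). For larger $K$, full deployment alone attains the same bound (Lemma 4.9).

- **Comparison with known trade-offs.** A square-root dependence on effective dimension is known without transfer (Valko et al., 2013). The contribution here is to obtain (6) and (7) together. In the trade-offs for finite policy classes and many-armed linear bandits, the complexity of the model appears in the numerator of the $T/P$ term (Marinov & Zimmert, 2021; Zhu & Nowak, 2022). In (7) only $K$ appears, as for a bandit without contexts (Lattimore, 2015).

In the proof we take $\sigma=1$ and condition on the source phase and the candidate sets. Cells, epochs and blocks are then deterministic. We use polynomially many concentration bounds from Appendix B, each with deviation parameter $C\ell$. They hold together with probability at least $1-\delta$, and we work on that event. Lemmas 4.8–4.12 concern one epoch with $\bar R<T$, unless stated otherwise.

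### 4.2 Proof, part I: from the NTK to local learners

The first lemma shows that replacing the NTK by separate polynomial models costs only logarithmic factors. It and the next lemma are proved in Appendix C.

**Lemma 4.7 (Localization).** *The number of cells used is at most*
$$C\ell\big(1+\min\{I_{\rm occ}(\lambda),(T/\lambda)^{1-1/n}\}\big).$$
*Each cell has a vector $\vartheta$ with $\|\vartheta\|\le CS$ and a number $b$ such that $|u-\varphi^\top\vartheta|\le b$ on the cell. Writing $b_o$ for this number in the cell of $o$,*
$$\sum_oa_ob_o^2\le C\ell\lambda S^2.$$
*If all weights are set to one, the same holds with $I_{\rm occ}(\lambda)$ in place of the minimum.*

**Lemma 4.8 (Local confidence).** *Put $e_o=C\sqrt\ell\,b_o$. Every report of a local learner at an occurrence $o=(t,z)$ satisfies*
$$|\widehat r(z)-r(z)|\le w(z)+e_o.\tag{9}$$
*For each learner and each $y>0$, the widths at the points fed to it satisfy*
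$$\sum w\,\mathbf 1\{w>y\}\le C\ell^2/y.\tag{10}$$

We will use two consequences. First, by the choice of weights,

$$\sum_oe_o^2+K\sum_te_{t,\pi_t}^2\le C\ell^2D.\tag{11}$$

Second, if there is one learner per cell, their widths at all points fed sum to at most

$$\min_{y>0}\{Ty+C\ell^2D/y\}\le C\ell\sqrt{DT}.\tag{12}$$

**Lemma 4.9 (Full deployment).** *Full deployment has regret at most $C\ell\bar R$. If it is instead run alone for all $T$ rounds, with unit weights and $\lambda\ge1$, its regret is $\widetilde O\big(\sqrt{T(1+I_{\rm occ}(\lambda)+\lambda S^2)}\big)$.*

*Proof.* By (9) and optimism, the regret in round $t$ is at most $2w(z_t)+e_{t,z_t}+e_{t,z_t^*}$. Sum the widths using (12), and the other terms using Cauchy–Schwarz and (11). The second claim is trivial if $\lambda S^2\ge T$. Otherwise it follows in the same way from the unit-weight version of Lemma 4.7. □

### 4.3 Proof, part II: paying for exploration with earlier gains

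Since $1/\Delta_B\le T/\bar R=\bar P/K$ and $K\ge2$, every block satisfies

$$1/\Delta_B\le\bar P/2,\qquad \Delta_B|B|\le2\bar P,\qquad |B|\le\bar P^2.\tag{13}$$

Define the deterministic quantities

$$h_B=\frac8{\Delta_B}\sum_{(t,z)\in B}\big(e_{t,z}^2+e_{t,\pi_t}^2\big),\qquad c_B=\frac1{\Delta_B}+\min\{h_B,\bar P\}\le2\bar P.$$

Call $B$ *light* if $h_B\le\bar P$, and *heavy* otherwise.

At scale $\Delta$ there are at most $D+KT\Delta/\bar P\le2\bar R\Delta$ blocks, because $D\le\bar R^2/T\le\bar R\Delta$. By (11), their values $h_B$ sum to at most $C\ell^2D/\Delta$. Summing over scales gives

$$\sum_Bh_B+\sum_Bc_B\le C\ell^2\bar R.\tag{14}$$

At any time, let $N_B$ count the rounds in which a proposal of $B$ was selected. Let $G_B$ be the sum of $r(z_t)-r(\pi_t)$ over those rounds. Then $W=\sum_B\Delta_BN_B$, and $G=\sum_BG_B$ is the rollout's total gain over the source policy.

**Lemma 4.10 (Balance of a block).** *At all times, every light block has $X_B\ge-\Theta$, and every block satisfies*
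$$G_B\ge\Delta_BN_B/8-C\ell^2c_B.\tag{15}$$

*Proof.* Write $\Delta=\Delta_B$. By (4) and (9), a selected proposal $z$ satisfies

$$\begin{aligned}
r(z)-r(\pi_t)&\ge\Delta-2w_B(z)-e_{t,z}-e_{t,\pi_t}\\
&\ge\frac\Delta2-2w_B(z)\mathbf 1\{w_B(z)>\Delta/8\}-\frac8\Delta\big(e_{t,z}^2+e_{t,\pi_t}^2\big).
\end{aligned}$$

The sign $\omega_t$ is drawn after the selection. By Fact B.4, at least $N_B/4-C\ell$ of the selected proposals are played. Each one played is fed to $B$, and the other selections contribute zero to $G_B$. Hence (10) gives

$$G_B\ge\Delta N_B/8-C\ell^2/\Delta-h_B.\tag{16}$$

Checking the two values of $\omega_t$ shows that $X_B-G_B$ is the sum of $\omega_t(r(\pi_t)+\eta_t)$ over the selections of $B$. Each term has conditional moment generating function at most $e^{a^2/2}\cosh a\le e^{a^2}$ at $a$. There are at most $\bar P^2$ terms by (13). Ville's inequality with $a=\pm1/\bar P$ yields, at all times,

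$$|X_B-G_B|\le C\ell\bar P.\tag{17}$$

The constants in (16) and (17) do not depend on $C_1$.

For a light block, (16) implies (15). Together with (13) and (17), it also gives $X_B\ge-C\ell^2\bar P\ge-\Theta$ when $C_1$ is large.

For a heavy block, $X_B\ge-\Theta$ held just before its latest selection, if there was one. One round changes $G_B$ by at most $2$, so (17) gives $G_B\ge-C\ell^2\bar P$. Since $\Delta N_B\le2\bar P$ and $c_B\ge\bar P$, (15) follows. □

**Lemma 4.11 (Safety).** *At every time in the epoch, the cumulative loss relative to the source policy is at most $C\ell^4\bar P$.*

*Proof.* For each possible rate $q=2^j\bar P/\bar R<1$, Fact B.4 and (14) give

$$\sum_{B:\,U_B\le q}c_B\le2q\sum_Bc_B+C\ell\bar P\le C\ell^2q\bar R.$$

The rate never decreases, so every block selected so far has $U_B\le q$ for the current $q$. Summing (15) over these blocks gives

$$G\ge W/8-C'\ell^4q\bar R,$$

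where $C'$ does not depend on $C_2$. If $j=0$, then $q\bar R=\bar P$. If $j\ge1$, minimality of $j$ gives $q\bar R\le2W/\Gamma$. Taking $C_2\ge32C'$, we obtain throughout the rollout

$$G\ge W/16-C'\ell^4\bar P.\tag{18}$$

During full deployment, the loss relative to the source is at most the regret, which is at most $C\ell\bar R$ by Lemma 4.9. If deployment begins with $j=0$, then $\bar R\le\bar P$ and the claim follows. Otherwise it begins with $W\ge\Gamma\bar R/2$. The term $W/16$ in (18) then covers its whole regret when $C_2$ is large. □

It remains to show that a poor source policy cannot keep the rollout going for long.

**Lemma 4.12 (Progress).** *The regret of the source policy during the rollout is at most $C\ell^5\bar R$.*

*Proof.* Draw signs for all rounds of the epoch, and define $w_t^0$ as though the rollout never ended. These widths are functions of the signs alone, so they are independent of the variables $U_B$. The reference learner is fed exactly when $\omega_t=-1$. Fact B.4 and (12) therefore give $\sum_tw_t^0\le C\ell\bar R$.

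Put $\gamma_t=r(z_t^*)-r(\pi_t)$. Let $\Delta(t)$ be the largest scale not exceeding

$$\gamma_t-2w_t^0-e_{t,\pi_t}-e_{t,z_t^*},$$

with $\Delta(t)=0$ if there is none. We have $\gamma_t\le2$, and the smallest scale is below $2\bar R/T$. Thus (11) and Cauchy–Schwarz give

$$\sum_{t\in\text{rollout}}\gamma_t\le2\sum_{t\in\text{rollout}}\Delta(t)+C\ell\bar R.\tag{19}$$

When $\Delta(t)>0$, let $B(t)$ be the block of that scale containing $(t,z_t^*)$. For an interval $J$, define

$$g_B(J)=\Delta_B\,\big|\{t\in J:B(t)=B\}\big|\le2\bar P.$$

There are at most $\sum_Bh_B/\bar P$ heavy blocks. By (14), they contribute at most $C\ell^2\bar R$ to $\sum_t\Delta(t)$.

Conditionally on the signs, the numbers $g_B(J)$ are deterministic. By Fact B.4, simultaneously for all intervals $J$ and all possible rates $q<1$,

$$\sum_{B\text{ light},\ U_B\le q}g_B(J)\ge\frac q2\sum_{B\text{ light}}g_B(J)-C\ell\bar P.\tag{20}$$

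Now let $J$ be the interval of rollout rounds with rate $q$. Suppose $t\in J$ and $B=B(t)$ is light with $U_B\le q$. Lemma 4.10 gives $X_B\ge-\Theta$. By (9),

$$\begin{aligned}
\widehat r_B(z_t^*)+w_B(z_t^*)&\ge r(z_t^*)-e_{t,z_t^*}\\
&\ge r(\pi_t)+2w_t^0+e_{t,\pi_t}+\Delta_B\ \ge\ \widehat r^{\,0}_t+w_t^0+\Delta_B.
\end{aligned}$$

So $B$ proposes $z_t^*$. Because the largest scale is selected, $W$ increases by at least $\Delta_B$ in this round.

Over all of $J$, the credit increases by at most $\Gamma q\bar R+1$. This bounds the left side of (20). Using $q\ge\bar P/\bar R$ and $\bar P\ge1$, we obtain $\sum_{B\text{ light}}g_B(J)\le C\ell^4\bar R$. There are $O(\ell)$ rates, since $\bar P/\bar R\ge1/T$. Sum over them and apply (19). □

**Proof of Theorem 4.5.** An epoch with $\bar R\ge T$ loses nothing relative to the source and has regret at most $2T\le2\bar R$. Adding Lemma 4.11 over the other epochs and using $\bar P\le P$ proves (6).

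A nonempty rollout has $\bar P<\bar R$. By Lemmas 4.11 and 4.12, its regret is at most $C\ell^5\bar R$. Full deployment adds at most $C\ell\bar R$. Lemma 4.7 gives $D\le C\ell D_\lambda$ in every epoch. Summing over the $O(\ell)$ epochs proves (7). □

## 5 Lower Bounds

Let $f=0$, $F=1$ and $S\le1$, with standard Gaussian noise. An instance specifies candidate sets, a source policy, a source reward, and a target reward satisfying Assumption 4.2. The learner may be told $r_{\rm src}$ exactly. Call an instance *perfect* if $r=r_{\rm src}$ and every $\pi_t$ is optimal.

**Theorem 5.1.** *Suppose a policy has expected regret at most $R$ on every instance and at most $P$ on every perfect instance.*

*(a) If $D_*\ge K$, then $R\ge c\sqrt{D_*T}$.*

*(b) If $R\le cSTK^{-1/(2n-2)}$, then $P\ge(K-1)T/(32R)$.*

*(c) Let $K=2$, $S=1$, $T^{3/4}\le R\le T^{7/8}$ and $n\ge(T/R)^2$. For all sufficiently large $T$, we have $P\ge c'(T/R)^2/\sqrt{\log T}$. The constant $c'$ and the threshold for $T$ depend only on $L$.*

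The proof is in Appendix D. Taking $\delta=1/T$ turns Theorem 4.5 into a statement about expected regret. In the range of (a) and (b), the achievable pairs are therefore, up to logarithms and constants, exactly those with

$$R\gtrsim\sqrt{D_*T}\qquad\text{and}\qquad PR\gtrsim KT.$$

Part (c) explains the dependence on the input dimension. A dimension-free Theorem 4.5 with $\lambda=\sqrt T$ would give $R=\widetilde O(T^{3/4})$ and $P=\widetilde O(T^{1/4})$, which (c) rules out.

## 6 Conclusion

Under the statistical assumptions of Transfer-NeuralUCB, the benefit of a source network can be measured by the quality of its decisions. Transfer-Rollout matches the source policy up to an additive allowance while keeping the minimax rate. In fixed dimension, the best trade-off between these two goals is that of a $K$-armed bandit.

The result has limitations. The online correction uses local polynomials rather than gradient steps on the network. Our constants grow quickly with the input dimension, and Theorem 5.1(c) shows only that some growth is necessary. The logarithmic factors are not optimized, and we report no experiments. The exact trade-off in growing dimension remains open.

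## A Related Work

**Neural and nonparametric bandits.** TNU builds on NeuralUCB (Zhou et al., 2020). Layered algorithms improve the dependence on information gain (Valko et al., 2013; Kassraie & Krause, 2022). Our local learner uses the layering of Auer (2002), whose tolerance of unknown misspecification was exploited by Takemura et al. (2021). Our cells are an online form of the adaptive approximation of Birman & Solomyak (1967). Perchet & Rigollet (2013) use adaptive partitions in contextual bandits.

**Offline-to-online learning.** Cheung & Lyu (2024) take the minimum of two confidence bounds under a known bias. Han et al. (2026) treat linear rewards with a directional certificate, either supplied or estimated, and retain a $\widetilde O(\sqrt{dT})$ fallback. Their transfer terms depend on a discrepancy in rewards or parameters, whereas (6) depends only on the source's decisions. Chandak et al. (2026a,b) study related questions for linear bandits.

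**Competing with a given policy.** The closest results are the $K$-armed frontier of Lattimore (2015), its analogues in Marinov & Zimmert (2021) and Zhu & Nowak (2022), and the work of Cutkosky et al. (2022). The last obtains $\widetilde O(\sqrt T)$ regret relative to a hinted action while keeping the minimax rate, for linear bandits on a ball. Conservative bandits allow the loss of a fixed fraction of a baseline's performance (Wu et al., 2016). In their contextual versions, the extra regret grows with the complexity of the model (Kazerouni et al., 2017; Deb et al., 2025). We know of no earlier kernel or neural result in which this extra term is free of the effective dimension.

**Borrowed ideas.** Doubling the departure from a baseline after earning a surplus is the phased aggression of Even-Dar et al. (2008). Randomly scheduled checks at several gap scales appear in Auer et al. (2019). Foster et al. (2019) exploit the fact that testing can cost less than learning. Our step is to apply phased aggression to a random set of local blocks, so that both cost and gain scale with the sampled fraction. Theorem 5.1(a) and (b) adapt the arguments of Rigollet & Zeevi (2010) and Lattimore (2015), respectively.

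## B Imported Results

Write $p=n-1$. Sobolev spaces on the sphere are denoted $H^s$.

**Fact B.1 (NTK spectrum;** Bietti & Mairal, 2019, Proposition 5; Bietti & Bach, 2021, Corollaries 2–3**).** The eigenvalue of $k$ on spherical harmonics of degree $i$ is at most $C(1+i)^{-n}$. For even $i$ it is at least $c(1+i)^{-n}$. Consequently, $\|u\|_{H^{n/2}}\le C\|u\|_{\mathcal H}$ for $u\in\mathcal H$, and $\|u\|_{\mathcal H}\le C\|u\|_{H^{n/2}}$ for even $u\in H^{n/2}$.

The kernel of Zhou et al. is the average of the tangent and random-feature kernels in these references. It is a power series in $\langle v,v'\rangle$ with nonnegative coefficients independent of $n$, and with a positive linear coefficient. Each power has a positive component at every lower degree of the same parity. This extends the asymptotic lower bound to small even degrees.

**Fact B.2 (Polynomial approximation;** Dupont & Scott, 1980, with Sobolev embedding and scaling**).** Let $Q\subset\mathbb R^p$ be a cube of side $\rho$, and let $s>p/2$. Every $u\in H^s(Q)$ is uniformly within $C_{p,s}\,\rho^{s-p/2}|u|_{H^s(Q)}$ of a polynomial of degree less than $s$. Here $|u|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint cubes.

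**Fact B.3 (Self-normalized bound and elliptical potential;** Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11**).** Let $\varphi_s$ be predictable, let $\eta_s$ be conditionally $1$-sub-Gaussian, and put $V_t=\alpha I+\sum_{s\le t}\varphi_s\varphi_s^\top$. With probability at least $1-e^{-x}$, for all $t$,
$$\Big\|\sum_{s\le t}\varphi_s\eta_s\Big\|^2_{V_t^{-1}}\le2x+\log\det(V_t/\alpha).$$
Deterministically, $\sum_{s\le t}\min\{1,\|\varphi_s\|^2_{V_{s-1}^{-1}}\}\le2\log\det(V_t/\alpha)$.

**Fact B.4 (Multiplicative concentration).** Let $\xi_s\in[0,M]$ be adapted, with conditional means $\mu_s$. With probability at least $1-2e^{-x}$, all partial sums satisfy
$$\tfrac12\sum\mu_s-Mx\le\sum\xi_s\le2\sum\mu_s+Mx.$$
This follows from Ville's inequality and the conditional bound $\mathbb E e^{\pm\xi_s/M}\le\exp((e^{\pm1}-1)\mu_s/M)$.

## C Proofs of Lemmas 4.7 and 4.8

### C.1 Bump functions

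Fix a smooth $\psi:\mathbb R^p\to[0,1]$ equal to one on $[-1,1]^p$ and supported in $(-3,3)^p$. Consider cubes $Q$ of depth $i$ in one face whose grid indices agree modulo $3$ in every coordinate. Let $x_Q$ be their centers, and put $\psi_Q(v)=\psi(2^i(x(v)-x_Q))$. Here the face's coordinates $v_l/v_j$ are used wherever $v_j\ne0$.

Extended by zero, these are smooth even functions on the sphere with disjoint supports, and $\psi_Q=1$ on $Q$. For $g=\sum_Qy_Q\psi_Q$, disjointness and scaling give

$$\|g\|_{L^2}^2\le C2^{-ip}\|y\|^2,\qquad\|g\|_{H^n}^2\le C2^{i(2n-p)}\|y\|^2.$$

Cauchy–Schwarz on the harmonic coefficients gives $\|g\|^2_{H^{n/2}}\le\|g\|_{L^2}\|g\|_{H^n}$. By Fact B.1,

$$\Big\|\sum_Qy_Q\psi_Q\Big\|_{\mathcal H}^2\le C2^i\|y\|^2.\tag{21}$$

### C.2 Lemma 4.7

**Counting cells.** The total weight is at most $KT$ and $\lambda\ge1/(KT)$, so cells have depth $O(\ell)$. Call a cube *crowded* if the total weight of all occurrences lying in it exceeds its capacity. Every cell of positive depth has a crowded parent. It therefore suffices to bound the number of crowded cubes at each depth $i$.

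A fraction at least $1/(2n3^p)$ of them lie in one face and have indices that agree modulo $3$. Let $m$ be the size of this subfamily. On the span of its bumps, (21) gives

$$\sum_{o=(t,z)}a_o\,g(z)^2\ge\lambda2^i\|y\|^2\ge c\lambda\|g\|_{\mathcal H}^2.$$

By the min–max principle, the operator $\sum_{o=(t,z)}a_o\,k(z,\cdot)\otimes k(z,\cdot)$ has at least $m$ eigenvalues of size at least $c\lambda$. Since $a_o\le1$, it follows that $m\log(1+c)\le I_{\rm occ}(\lambda)$.

With the weights of Section 3.1, the total weight is at most $2T$. The number of crowded cubes at depth $i$ is then also at most

$$\min\{2n2^{ip},\,2T/(\lambda2^i)\}\le C(T/\lambda)^{p/n}.$$

**Approximation.** On each face, the coordinate representation of $u$ has $H^{n/2}$ norm at most $CS$, by Fact B.1 and smoothness of the chart. Since $n/2-p/2=1/2$, Fact B.2 allows us to take $b^2=C2^{-i}|u|^2_{H^{n/2}(Q)}$ in a cell $Q$ of depth $i$.

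The weight assigned to $Q$ is at most $\lambda2^i$, as one sees from the last occurrence assigned to it. By superadditivity, each depth contributes at most $C\lambda S^2$ to $\sum_oa_ob_o^2$. Finally, the approximating polynomial is bounded by $\kappa S+b\le CS$ on the cell. Equivalence of norms on polynomials of fixed degree gives $\|\vartheta\|\le CS$. □

### C.3 Lemma 4.8

Every layer has $\log\det(T^2V_i)\le C\ell$. Each sample added to layer $i$ had $\|\varphi\|^2_{V_i^{-1}}>4^{-i}/\beta^2$ just before it was added. By the potential bound in Fact B.3, the size $m_i$ of that layer satisfies

$$m_i\le C\ell\beta^24^i.\tag{22}$$

Its samples were fed at width $2^{1-i}$. Summing $2^{1-i}m_i$ over the layers with $2^{1-i}>y$ proves (10).

If the reported width is one, (9) follows from $|r|\le1$. Otherwise the estimate comes from a layer $i$ with $w(z)=2^{-i}$ and $\|\varphi(z)\|_{V_i^{-1}}\le2^{-i}/\beta$. Write $u=\varphi^\top\vartheta+\zeta$ on the cell, with $|\zeta|\le b$. Then

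$$\widehat\vartheta_i-\vartheta=V_i^{-1}\Big(\sum\varphi_s\eta_s-T^{-2}\vartheta+\sum\varphi_s\zeta_s\Big).$$

Since $\bar R<T$, we have $K\lambda S^2<T$ and hence $S\le T$. By Fact B.3, the first two terms in parentheses have combined $V_i^{-1}$-norm at most $C\sqrt\ell+CS/T\le\beta$. The union bound covers all learners and their first $T$ layers.

The third term has $V_i^{-1}$-norm at most $b\sqrt{m_i}$. Therefore, by (22),

$$|\widehat r(z)-r(z)|\le2^{-i}+b\sqrt{m_i}\,2^{-i}/\beta+b\le w(z)+C\sqrt\ell\,b.\qquad\square$$

## D Proof of Theorem 5.1

By (21), for every $M$ there are points $v_1,\dots,v_M$ and disjointly supported bumps $\psi_j$ with values in $[0,1]$, such that $\psi_j(v_j)=1$ and $\|\sum_jy_j\psi_j\|_{\mathcal H}^2\le CM^{1/p}\|y\|^2$.

### D.1 Part (a)

Let $m=\lceil D_*/K\rceil$ and $M=mK\in[D_*,2D_*]$. The hypotheses give $m\le D_*\le T$. Split the $M$ points into $m$ groups of size $K$, and offer each group $T_0=\lfloor T/m\rfloor$ times. Offer a singleton in any remaining rounds. Fix $r_{\rm src}=0$ and any source policy.

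Choose one point uniformly and independently from each group. Let $r$ be $\Delta=c_0\sqrt{M/T}$ times the sum of their bumps. For a small constant $c_0\le1/2$, we have $|r|\le1$ and

$$\|r\|^2_{\mathcal H}\le Cc_0^2M^{2+1/p}/(KT)\le S^2.$$

Fix a group and the choices in the other groups. Let $\mathbb E_j$ correspond to choosing its $j$th point, and $\mathbb E_0$ to omitting its bump. Let $T_j$ count the plays of that point. The divergence between these two laws is $\Delta^2\mathbb E_0T_j/2$. Pinsker's inequality and Cauchy–Schwarz give

$$\frac1K\sum_j\mathbb E_jT_j\le T_0\Big(\frac1K+\frac\Delta2\sqrt{T_0/K}\Big)\le\frac34T_0.$$

The average regret is thus at least $mT_0\Delta/4\ge T\Delta/8$. □

### D.2 Part (b)

Offer $v_1,\dots,v_K$ in every round, and put $\Delta=8R/T$. Take $r_{\rm src}=\Delta\psi_1$ and $\pi_t=v_1$. Compare the perfect target $r_0=r_{\rm src}$ with $r_j=r_0+2\Delta\psi_j$ for $j\ge2$. The hypothesis on $R$ makes all of these admissible.

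Let $T_j$ count the plays of $v_j$. By Markov's inequality, the event $\{T_1>T/2\}$ has probability at least $3/4$ under $r_0$ and at most $1/4$ under $r_j$. Pinsker's inequality gives $2\Delta^2\mathbb E_0T_j\ge1/2$. Hence

$$P\ge\Delta\sum_{j\ge2}\mathbb E_0T_j\ge\frac{K-1}{4\Delta}=\frac{(K-1)T}{32R}.\qquad\square$$

### D.3 Part (c)

Constants here depend only on $L$. If $\alpha_1$ is the linear coefficient of $k$, the function $v\mapsto\langle a,v\rangle$ has RKHS norm at most $\|a\|/\sqrt{\alpha_1}$. For a small $c_0\le1$, put

$$\Delta=16000R/T,\qquad m=\lfloor c_0/\Delta^2\rfloor,\qquad N=\Big\lfloor\frac{\sqrt{m/\log T}}{16\Delta^2}\Big\rfloor.$$

As $T$ grows, $\Delta\to0$, $m\to\infty$, $m+2\le n$, and $N\le\Delta^{-3}=o(T)$.

**Instances.** Let $\mathbf e_1,\mathbf e_2$ be orthonormal. Draw $x_1,\dots,x_T$ independently and uniformly from the unit sphere of an $m$-dimensional subspace orthogonal to both. Round $t$ offers $\pi_t=\mathbf e_1$ with reward $0$, and $(\mathbf e_2+x_t)/\sqrt2$ with reward $-\Delta+\langle x_t,\theta\rangle$. These rewards are linear in $v$. The source has $\theta=0$. We compare the perfect target $\theta=0$ with the mixture $\theta\sim\mathcal N(0,\Delta^2I_m)$.

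**The mixture forces $N$ departures from the source.** With probability $1-o(1)$, we have $m\Delta^2/2\le\|\theta\|^2\le2m\Delta^2$, and at least $T/1000$ rounds satisfy $\langle x_t,\theta\rangle\ge2\Delta$. The second claim follows from the law of large numbers, since a spherical coordinate times $\sqrt m$ converges to a standard normal, which exceeds $2\sqrt2$ with probability above $0.002$.

For small $c_0$, these instances are admissible. On them, fewer than $N$ departures cause regret at least $T\Delta/2000=8R$. So under the mixture, the policy makes at least $N$ departures with probability at least $7/8-o(1)$.

**These departures reveal little.** Stop the interaction at the $N$th departure, or at time $T$. Let $\xi_t$ be the sum of $x_s(Y_s+\Delta)$ over departures before round $t$. The Gaussian posterior mean satisfies $\|\widehat\theta_t\|\le\Delta^2\|\xi_t\|$. At a departure, the mixture predicts $Y_t+\Delta$ to be normal with mean $\mu_t=\langle x_t,\widehat\theta_t\rangle$ and variance in $[1,1+\Delta^2]$. The divergence of $\mathcal N(0,1)$ from this law is at most $(\mu_t^2+\Delta^4)/2$.

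Under $\theta=0$, Doob's inequality gives $\mathbb E\max_t\|\xi_t\|^2\le4N$. The vector $x_t$ is independent of the past, so $\mu_t^2\le8\|\widehat\theta_t\|^2\log T/m$ except with conditional probability $2T^{-4}$. Always, $\mu_t^2\le\|\widehat\theta_t\|^2$. By the chain rule, the total divergence is at most

$$2N\Delta^4\Big(\frac{8N\log T}{m}+2T^{-3}\Big)+\frac{N\Delta^4}2\le\frac1{16}+o(1).$$

For large $T$, Pinsker's inequality bounds the total variation distance by $1/4$. Under $\theta=0$, the policy therefore makes $N$ departures with probability at least $1/2$, and each costs $\Delta$. Averaging over the candidate sequence gives

$$P\ge N\Delta/2\ge c'(T/R)^2/\sqrt{\log T}.\qquad\square$$
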